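# RankSEG-Lottery: The Exact Price of Non-overlapping Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

RankSEG finds, for each class, the mask with the largest expected Dice or IoU. These masks may overlap, which most benchmarks forbid, and RankSEG-RMA removes the overlaps with a greedy score that has no guarantee. We ask how much accuracy *must* be lost when masks are made disjoint. For conditionally independent labels and large objects, we determine the exact worst-case non-overlapping score as a function of the overlapping score, for both metrics. The largest drop is $(1-1/\sqrt3)^2\approx0.179$ in mean Dice and $1/6$ in mean IoU. The Dice and IoU losses grow by factors of at most $3/2$ and $4/3$, and both factors are sharp. A pixel-wise lottery attains these bounds in linear time, with guarantees for every class, whereas the greedy score can take a class from Dice near 1 to Dice near 0. Label dependence separates the two metrics: under arbitrary dependence the largest Dice drop is unchanged, but the largest IoU drop rises to $1/4$.

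## 1 Introduction

Multiclass segmentation is usually scored by computing Dice or IoU for each class and averaging. For a single class, the optimal prediction is well understood. It is a threshold rule for ratios of expected counts (Lipton et al., 2014; Nordström et al., 2022). For the expected image-level metric under independent labels, it is a ranking rule, RankSEG (Dai and Li, 2023).

With several classes, the optimal masks can claim the same pixel. Forbidding this leads to a nonlinear assignment problem (Dai and Li, 2023). The related problem of budgeted multi-label prediction has been treated by local search (Schultheis et al., 2023). Wang and Dai (2025) take a faster route. They compute each mask separately using a reciprocal moment approximation (RMA), and give each contested pixel to the class with the largest score increment. Their extension to dependent labels keeps this step (Wang and Dai, 2026).

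This two-stage design presumes that the separate masks can be made disjoint at little cost. To our knowledge, that cost has not been quantified, either for the greedy step or for the best possible one. It is not obvious that the cost is small, since RankSEG thresholds can be arbitrarily low and any number of classes can claim one pixel.

**Contribution.** We determine this *price of non-overlap*.

- We give a pixel-wise lottery that makes any family of masks disjoint and bounds the loss of every class, with optimal constants (Theorem 2).
- Under conditional independence, we find the entire worst-case curve relating the overlapping and non-overlapping optima, for Dice and for IoU (Theorem 3).
- Under arbitrary dependence, we find the entire curve for IoU. For Dice we show that the largest drop, and the curve up to score $2/3$, do not change (Theorem 4).

## 2 Background

### 2.1 Overlapping and non-overlapping optima

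Fix an image with $d$ pixels and $C$ classes; all probabilities are conditional on the image. The true masks $Y_1,\dots,Y_C$ form a random partition of $[d]$. Write $p_{c,j}=\mathbb P(j\in Y_c)$ and $\mu_c=\sum_jp_{c,j}$. We call the labels *independent* if the labels of different pixels are mutually independent. The metric $M$ is one of
$$\mathrm{Dice}(A,Y)=\frac{2|A\cap Y|}{|A|+|Y|},\qquad \mathrm{IoU}(A,Y)=\frac{|A\cap Y|}{|A\cup Y|},$$
with $0/0=0$. Let $M_c(A)=\mathbb E\,M(A,Y_c)$. For a random mask, drawn independently of the labels, the expectation also covers the mask. We compare
$$\mathrm{OV}=\frac1C\sum_c\max_AM_c(A)\qquad\text{and}\qquad \mathrm{NO}=\max_{A_1,\dots,A_C\text{ disjoint}}\frac1C\sum_cM_c(A_c).$$

Disjoint masks may leave pixels void. Giving all void pixels to one class lowers the mean by at most $1/C$, so our bounds on NO hold for complete labelings with this extra term.

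### 2.2 RankSEG-RMA and its overlap score

We use the following consequence of Wang and Dai (2025, Theorem 2), which builds on Dai and Li (2023), Chao and Strawderman (1972) and Wooff (1985).

**Theorem 1 (Reciprocal moment bound).** *If $\Gamma$ is a sum of independent Bernoulli variables and $\tau\ge1$, then $(\mathbb E\Gamma+\tau-1)\,\mathbb E(\Gamma+\tau)^{-1}\le1$.*

RankDice-RMA chooses $A_c$ to maximize $\pi_c(A)=2\sum_{j\in A}p_{c,j}/(|A|+\mu_c+1)$. Let $I_c$ be the uncontested part of $A_c$. A contested pixel $j$ then goes to the class with the largest *RMA-score* $\pi_c(I_c\cup\{j\})-\pi_c(I_c)$. This step can fail badly.

**Example.** Let $C=2$ and $n\ge2$, with independent labels. A region $R$ of $n^4$ pixels has probabilities $(1-1/n,\,1/n)$, and $n^3$ further pixels have probabilities $(1,0)$. Class 1 claims every pixel and class 2 claims $R$. On $R$, the RMA-score of class 1 is below $2/(n^4+n^3)$, while that of class 2 equals $2/(n^4+2n)$. Class 2 therefore takes all of $R$. For $n=10$, the Dice of class 1 falls from about $0.95$ to about $0.18$. As $n\to\infty$, it falls from 1 to 0.

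## 3 RankSEG-Lottery

### 3.1 Resolving overlaps by lottery

A function $h:[0,1]\to[0,1]$ is *dual feasible* if $\sum_ip_i\le1$ implies $\sum_ih(p_i)\le1$. The notion comes from bin packing (see Fekete and Schepers, 2001). Since the class probabilities at a pixel sum to one, such a function lets us promise the pixel to every claimant $c$ with probability at least $h(p_{c,j})$. Settling competing claims at random is the idea behind contention resolution (Feige, 2009; Chekuri et al., 2014). Our task is to find the best $h$ for Dice and IoU.

> **Algorithm 1: RankSEG-Lottery**
>
> **Input:** probabilities $p_{c,j}$, masks $A_1,\dots,A_C$, and a dual feasible $h$.
> **Output:** disjoint masks $\tilde A_c\subseteq A_c$.
>
> Independently for each pixel $j\in\bigcup_cA_c$:
> 1. Give weight $h(p_{c,j})$ to each class $c$ with $j\in A_c$.
> 2. Assign $j$ to one of these classes, with probability proportional to its weight (uniformly if all weights vanish).

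The algorithm takes $\mathcal O(Cd)$ time and leaves uncontested pixels unchanged. In its *strict* variant, each claimant receives the pixel with probability exactly $h(p_{c,j})$, and the pixel is otherwise void.

Let clip denote truncation to $[0,1]$, and put
$$\delta_1=\frac{2-\sqrt3}{3},\qquad \varepsilon_c=\mathbb E\,\frac{\mathbb 1(Y_c\ne\emptyset)}{1+|Y_c|}.$$
Then $2\delta_1=(1-1/\sqrt3)^2$. The term $\varepsilon_c$ is small if class $c$ is large whenever it is present. Under independence, Theorem 1 gives $\varepsilon_c\le1/\mu_c$.

**Theorem 2 (Class-wise guarantees).** *Each function below is dual feasible. For any input masks and every class $c$, Algorithm 1 satisfies the corresponding bound, where $u=M_c(A_c)$ and $\tilde u=M_c(\tilde A_c)$.*

| | Metric | Labels | $h(p)$ | Guarantee |
|---|---|---|---|---|
| (a) | Dice | independent | $\mathrm{clip}\frac{5p-1}{3}$ | $1-\tilde u\le\frac32(1-u)+4/\mu_c$ |
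| (b) | IoU | independent | $\mathrm{clip}\frac{4p-1}{2}$ | $1-\tilde u\le\frac43(1-u)+4/\mu_c$ |
| (c) | Dice | arbitrary | $\frac{(p-\delta_1)_+^2}{(p+\delta_1)^2}$ | $\tilde u\ge u-2\delta_1-\varepsilon_c$ |
| (d) | IoU | arbitrary | $\big(\frac32-\frac1{2p}\big)_+$ | $1-\tilde u\le\frac32(1-u)$ |

No bound depends on the number of classes or on their relative sizes. Rows (c) and (d) use only marginal probabilities, even when the input masks were computed from the full joint law. Since $\mathrm{OV}\ge\mathrm{NO}$, starting from the class-wise optimal masks also gives a guarantee relative to the best disjoint segmentation.

Theorems 3 and 4 show that no rule can improve any of the four leading constants, even on average over classes.

### 3.2 The price under conditional independence

For each integer $k\ge2$, consider the arc
$$\begin{aligned}
\text{Dice:}\quad&\phi_k(u)=\frac{2u}{k\,(2-(k-1)u)},&&0\le u\le\frac2{k+1},\\
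\text{IoU:}\quad&\phi_k(u)=\frac{u}{k-(k-1)^2u},&&0\le u\le\frac1k.
\end{aligned}$$
It describes $k$ equally likely classes that claim one region and must share it. Let $\Phi$ be the greatest convex function on $[0,1]$ that lies below all these arcs and satisfies $\Phi(1)\le1$.

**Theorem 3 (The price of non-overlap).** *Suppose the labels are independent, and let $m=\min_c\mu_c>0$. For either metric:*

1. *$\mathrm{NO}\ge\Phi(\mathrm{OV})-4/m$. A strict lottery on the class-wise optimal masks achieves this bound in expectation.*
2. *For every $u\in[0,1]$, some sequence of instances has $m\to\infty$ and $(\mathrm{OV},\mathrm{NO})\to(u,\Phi(u))$.*
3. *For Dice, $\max_u(u-\Phi(u))=(1-1/\sqrt3)^2$, and $\Phi(u)=(3u-1)/2$ when $u\ge2/3$. For IoU, $\max_u(u-\Phi(u))=1/6$, and $\Phi(u)=(4u-1)/3$ when $u\ge1/2$.*

For example, with large objects, an overlapping mean Dice of $0.90$ ensures a non-overlapping mean Dice of $0.85$, and ensures nothing more.

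The theorem also identifies the hardest instances. Unequal probabilities, unequal object sizes and complicated patterns of overlap never cost more than a mixture of symmetric ties and certain regions. The largest Dice drop comes from three-way ties, and the largest IoU drop from two-way ties.

### 3.3 The price under arbitrary dependence

Let $\Psi$ be the piecewise linear function through the points $(1/k,1/k^2)$, $k\ge1$, with $\Psi(0)=0$. Let $\varepsilon=\max_c\varepsilon_c$.

**Theorem 4 (Dependent labels).** *The following hold for every joint law of the labels.*

1. *For IoU, $\mathrm{NO}\ge\Psi(\mathrm{OV})$. Every point of the graph of $\Psi$ is a limit of instances with $\varepsilon\to0$. In particular, the largest drop is $1/4$.*
2. *For Dice, $\mathrm{NO}\ge\mathrm{OV}-(1-1/\sqrt3)^2-\varepsilon$. If $\mathrm{OV}\le2/3$, then also $\mathrm{NO}\ge\Phi(\mathrm{OV})-\frac98\varepsilon$.*
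3. *For either metric, an independent copy $(Y'_c)$ of the true partition satisfies $M_c(Y'_c)\ge\max_AM_c(A)^2$ for every $c$. With no condition on object size, the largest drop is exactly $1/4$, whether or not void pixels are allowed.*

Dice and IoU are increasing functions of each other for a fixed pair of masks. Their expectations nevertheless respond differently to the constraint. For large objects, dependence increases the worst IoU drop by half and leaves the worst Dice drop unchanged.

## 4 Comparison with existing rules

Table 1 lists the worst-case drop in mean Dice from OV, for independent labels and large objects.

**Table 1.** Worst-case drop in mean Dice.

| Rule | Drop |
|---|---|
| Argmax of probabilities | at least $2/3$ |
| RMA-score | at least $1/2$ |
| Any rule that labels identical pixels identically | at least $1/3$ |
| RankSEG-Lottery, row (c) | $(1-1/\sqrt3)^2\approx0.179$ |
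| Best possible rule | $(1-1/\sqrt3)^2$ |

For the first row, take $C-1$ large regions. In region $c$, class $c$ has probability just below $1/2$, and class $C$ has the rest. Argmax erases $C-1$ classes, each of which could reach Dice close to $2/3$. The second row follows from the example in Section 2.2.

For the third row, take two classes with probabilities $(1/2,1/2)$ everywhere. Then $\mathrm{OV}\to2/3$. Giving every pixel to one class yields mean Dice $1/3$, while splitting the pixels yields $1/2$. Thus no redesign of the score reaches the optimal bound unless it splits tied pixels between classes.

## 5 Conclusion

We determined the worst-case cost of forbidding overlaps and showed that a linear-time lottery attains it. Two limitations remain.

First, for Dice under arbitrary dependence and an overlapping score $u>2/3$, we have not found the exact large-object curve. Our proofs place it between $\max\{u^2,\frac98u-\frac14\}$ and $(3u-1)/2$.

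Second, the results are worst-case statements about the true probabilities. We ran no experiments and do not claim that the lottery beats the RMA-score on typical images.

## References

- M. T. Chao and W. E. Strawderman (1972). Negative moments of positive random variables. *JASA* 67.
- C. Chekuri, J. Vondrák and R. Zenklusen (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43.
- B. Dai and C. Li (2023). RankSEG: A consistent ranking-based framework for segmentation. *JMLR* 24.
- U. Feige (2009). On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.* 39.
- S. Fekete and J. Schepers (2001). New classes of fast lower bounds for bin packing problems. *Math. Program.* 91.
- J. C. Gower (1971). A general coefficient of similarity and some of its properties. *Biometrics* 27.
- Z. Lipton, C. Elkan and B. Narayanaswamy (2014). Thresholding classifiers to maximize F1 score. arXiv:1402.1892.
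- M. Nordström et al. (2022). On image segmentation with noisy labels: Characterization and volume properties of the optimal solutions to accuracy and Dice. arXiv:2206.06484.
- E. Schultheis et al. (2023). Generalized test utilities for long-tail performance in extreme multi-label classification. arXiv:2311.05081.
- Z. Wang and B. Dai (2025). RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation. arXiv:2510.15362.
- Z. Wang and B. Dai (2026). On the relaxation of conditional independence assumption for image segmentation. arXiv:2609.38930.
- D. A. Wooff (1985). Bounds on reciprocal moments with applications and developments in Stein estimation and post-stratification. *JRSS B* 47.

## Appendix A: Randomly thinning one mask

Fix a class and drop its index. Let $A$ have size $\tau\ge1$, assume $\mu>0$, and put $q=\sum_{j\in A}p_j$. (If $\tau=0$ or $\mu=0$, the score is zero and all our guarantees are trivial.)

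Let $x\in[0,1]^d$ be supported on $A$. The mask $\tilde A$ contains each pixel $j$ independently with probability $x_j$. Set $\eta=0$ for Dice and $\eta=1$ for IoU, and define the plug-in score
$$\bar M(x)=\frac{(2-\eta)\sum_jx_jp_j}{N(x)}\in[0,1],\qquad N(x)=\mu+\sum_jx_j(1-\eta p_j).$$

**Lemma A.1.** *For independent labels, $M(A)\le\bar M(1_A)+1/\mu$ and $M(\tilde A)\ge\bar M(x)-2/\mu$.*

*Proof.* By independence, $M(A)$ equals $\sum_{j\in A}2p_j\,\mathbb E(\tau+1+|Y\setminus\{j\}|)^{-1}$ for Dice and $q\,\mathbb E(\tau+|Y\setminus A|)^{-1}$ for IoU. In both cases, Theorem 1 gives $(N(1_A)-1)M(A)\le(2-\eta)q$. The first claim follows because $M(A)\le1$ and $N(1_A)\ge\mu$.

The denominator of $M(\tilde A,Y)$ is a sum of independent pixel terms with total mean $N(x)$. Conditioning on $j\in\tilde A\cap Y$ raises this mean by at most 2. Jensen's inequality gives $M(\tilde A)\ge(2-\eta)\sum_jx_jp_j/(N(x)+2)$, which implies the second claim. ∎

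The main condition relating a probability $p$ to a retention probability $x$ is
$$p\,(\sqrt\lambda-\sqrt x)_+^2\le\delta\,(1-x)(1-\eta p).\tag{1}$$

**Lemma A.2.** *Let $\lambda,\delta>0$, and suppose $(p_j,x_j)$ satisfies (1) for all $j\in A$. Then*
$$\bar M(x)\ge\lambda\bar M(1_A)-(2-\eta)\delta.$$
*For Dice and any joint law, also $M(\tilde A)\ge\lambda M(A)-2\delta-\lambda\varepsilon_c$.*

*Proof.* Put $r=\sum_{j\in A}(1-x_j)(1-\eta p_j)$ and $e_j=(\sqrt\lambda-\sqrt{x_j})_+^2/r$. Condition (1) and the Cauchy–Schwarz inequality give
$$\sum_{j\in A}p_je_j\le\delta,\qquad \frac{\lambda}{U+r}\le\frac{x_j}{U}+e_j\quad\text{for every }U>0.\tag{2}$$
If $r=0$, condition (1) forces $x_j\ge\lambda$ whenever $p_j>0$. Then (2) holds with $e_j=0$ for these pixels, which are the only ones used below.

For the first claim, take $U=N(x)$, so that $U+r=N(1_A)$. Multiply by $(2-\eta)p_j$ and sum.

For the second, condition on $Y$ and take $U=|Y|+1+\sum_jx_j$. Jensen's inequality and (2) give
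$$\mathbb E[\mathrm{Dice}(\tilde A,Y)\mid Y]\ge\sum_{j\in A\cap Y}\frac{2x_j}{U}\ge\frac{2\lambda|A\cap Y|}{\tau+|Y|+1}-2\sum_{j\in A\cap Y}e_j.$$
The first term on the right is at least $\lambda\,\mathrm{Dice}(A,Y)-\lambda\mathbb 1(Y\ne\emptyset)/(1+|Y|)$. The $e_j$ do not depend on $Y$, so the last sum has expectation at most $\delta$. ∎

**Lemma A.3.** *Let $\kappa=5-\eta$ and $H(p)=\mathrm{clip}\frac{\kappa p-1}{\kappa-2}$. Then $H$ is dual feasible. If $x_j\ge H(p_j)$ on $A$, then*
$$1-\bar M(x)\le\rho\,(1-\bar M(1_A)),$$
*where $\rho=3/2$ for Dice and $\rho=4/3$ for IoU.*

*Proof.* Suppose $\sum_ip_i\le1$. If $n\ge2$ of the values $H(p_i)$ are positive, their sum is at most $(\kappa-n)/(\kappa-2)\le1$. Since also $H\le1$, it is dual feasible.

*Reformulation.* Let $W=\tau+\mu-q$ and $J=q/W$. A plug-in IoU of $v$ corresponds to a plug-in Dice of $2v/(1+v)$. Hence, for either metric, the claim is
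$$\frac{\sum_jx_jp_j}{\mu+\sum_jx_j}\ge s,\qquad s=s(J)=\frac{\kappa J-1}{4J+2\kappa-6}.$$
We may assume $J>1/\kappa$. Put $B(J)=4$ for Dice and $B(J)=4J+2$ for IoU. Then $J-s(1+J)=(1-J)/B(J)$, and the claim becomes
$$\sum_{j\in A}(1-x_j)(p_j-s)\le\frac{W(1-J)}{B(J)}.\tag{3}$$

*Reduction to one probability.* Only pixels with $s<p_j<1-1/\kappa$ can contribute positively. Suppose there are $n\ge1$ of them, with mean probability $p$. On this interval, $t\mapsto(1-H(t))(t-s)$ is a minimum of two concave functions. The left side of (3) is therefore at most $n(1-H(p))(p-s)$.

Moreover, $np\le q=JW$ and $n(1-p)\le\tau-q\le(1-J)W$. It suffices to show $(1-H(p))F(J)\le1$, where
$$F(J)=V(J)\min\Big\{\frac{J}{p(1-J)},\frac1{1-p}\Big\},\qquad V(J)=B(J)\,(p-s(J)).$$

*Monotonicity.* Hold $p$ fixed. We have $V=4p-\frac{5J-1}{1+J}$ for Dice and $V=1+2p-4J(1-p)$ for IoU. Both decrease in $J$, so $F$ decreases for $J\ge p$.

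For $J<p$, the derivative $F'$ has the sign of $V+J(1-J)V'$. This expression increases with $p$, and at $p=J$ it equals
$$\frac{4J^3+(3J-1)^2}{(1+J)^2}\quad\text{(Dice)},\qquad 4J^3+(1-2J)^3\quad\text{(IoU)}.$$
Both are nonnegative on $[0,1]$, so $F$ increases for $J\le p$.

*Conclusion.* If $p<1/\kappa$, then $F(J)\le F(1/\kappa)=(\kappa-1)p/(1-p)<1$. Otherwise,
$$F(J)\le F(p)=\frac{p-s(p)}{p-s(p)-p\,s(p)},$$
and it remains to check that $H(p)(p-s(p))\ge p\,s(p)$. After clearing denominators, this is $(\kappa p-1)(2p-1)^2\ge0$. ∎

**Lemma A.4.** *For an integer $k\ge1$, let $\lambda=\frac1k+\frac1{k+1}$, $\gamma=\frac1{k(k+1)}$ and $h(p)=(\lambda-\gamma/p)_+$, with $h(0)=0$. Then $h$ is dual feasible. If $x_j\ge h(p_j)$ on $A$, then for IoU and any joint law, $M(\tilde A)\ge\lambda M(A)-\gamma$.*

*Proof.* Suppose $\sum_ip_i\le1$ and $n$ of the $h(p_i)$ are positive. By the harmonic mean inequality, their sum is at most
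$$n\lambda-n^2\gamma=1-\gamma(n-k)(n-k-1)\le1.$$

Let $w_j=\tau\,\mathbb E[\mathbb 1(j\in Y)/|A\cup Y|]$. Then $w_j\le p_j$ and $M(A)=\tau^{-1}\sum_{j\in A}w_j$. Since $\tilde A\cup Y\subseteq A\cup Y$, we have $M(\tilde A)\ge\tau^{-1}\sum_{j\in A}x_jw_j$. Finally, $x_jw_j\ge h(w_j)w_j\ge\lambda w_j-\gamma$. ∎

## Appendix B: The optimal dual feasible functions

Let $\lambda_0=9/8$ for Dice and $\lambda_0=8/9$ for IoU. Fix $0<\lambda\le\lambda_0$, put $\ell=\sqrt\lambda$, and define
$$\Delta(\xi)=\frac{\xi^2(\ell-\xi)_+^2}{(1-\xi^2)(1-\eta\xi^2)},\qquad \delta=\delta_\lambda=\max_{k\ge2}\Delta(k^{-1/2})>0.$$
This is the least $\delta$ for which (1) holds at every symmetric tie $p=x=1/k$. The next lemma shows that it suffices for all other conflicts.

Let $h_\lambda(p)$ be the least $x\in[0,1]$ satisfying (1). It exists and is at most $x_1=\min(\lambda,1/\lambda)$. This is clear for $\lambda\le1$. For $\lambda>1$, which occurs only for Dice, it follows from $\delta\ge(\ell-1/\sqrt2)^2\ge\lambda-1$.

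**Lemma B.1.** *The function $h_\lambda$ is dual feasible.*

*Proof.* We have $h_\lambda(p)<1$: either $x_1<1$, or $\lambda=1$ and (1) holds near $x=1$. If $x=h_\lambda(p)>0$, then (1) is an equality, so
$$p=P(x):=\frac{\delta(1-x)}{(\ell-\sqrt x)^2+\eta\delta(1-x)}.$$

**Step 1: two fixed points of $P$.** Where $\Delta$ is positive, its derivative has the sign of
$$\sigma(\xi)=\ell-2\xi+\xi^3\quad\text{(Dice)},\qquad\sigma(\xi)=\ell-2\xi+\ell\xi^2\quad\text{(IoU)}.$$
On $[0,1/\sqrt2]$, the function $\sigma$ is strictly decreasing. It is positive at 0 and nonpositive at $1/\sqrt2$, because $\lambda\le\lambda_0$. So $\Delta$ is unimodal on this interval, with mode $\xi_*$ at the zero of $\sigma$.

There are therefore $0<a\le\xi_*\le b\le1/\sqrt2$, with $b<\ell$, such that $\Delta(a)=\Delta(b)=\delta$ and $\Delta>\delta$ on $(a,b)$. By the definition of $\delta$,
$$\text{no integer lies in }(b^{-2},a^{-2}),\quad\text{and hence}\quad a^{-2}\le b^{-2}+1.\tag{4}$$
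For $z\in\{a,b\}$ we have $P(z^2)=z^2$. The tangent to $P$ there is
$$T_z(x)=z^2+\beta_z(x-z^2),\qquad\beta_z=\frac{z(1-\ell z)(1-\eta z^2)}{(\ell-z)(1-z^2)}>0.$$
The quantity $1-\beta_z$ has the sign of $\sigma(z)$, so $\beta_a\le1\le\beta_b$.

**Step 2: it suffices that both tangents lie below $P$.** Let $\sum_ip_i\le1$, and keep the $n$ indices with $h_\lambda(p_i)>0$. By (4), either $na^2\ge1$ or $nb^2\le1$. Choose $z=a$ or $z=b$ accordingly. If $P\ge T_z$, then
$$1\ge\sum_ip_i\ge nz^2(1-\beta_z)+\beta_z\sum_ih_\lambda(p_i)\ge1-\beta_z+\beta_z\sum_ih_\lambda(p_i).$$
This gives $\sum_ih_\lambda(p_i)\le1$.

**Step 3: reduction to endpoints.** We need $Q\ge0$ on $[0,\sqrt{x_1}]$, where
$$Q(\xi)=\delta(1-\xi^2)-T_z(\xi^2)\big[(\ell-\xi)^2+\eta\delta(1-\xi^2)\big].$$
This quartic has a double root at the interior point $z$. Its leading coefficient $-\beta_z(1-\eta\delta)$ is negative, since $\delta<1$ for IoU. Thus $Q(\xi)/(\xi-z)^2$ is a concave quadratic, and it is enough to check that $Q(0)\ge0$ and $Q(\sqrt{x_1})\ge0$. The first condition reads
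$$z^2(1-\beta_z)\le\delta/(\lambda+\eta\delta),\tag{5}$$
and is automatic for $z=b$.

**Step 4: Dice.** Put $w=\ell/a$. Substituting $\delta=\Delta(a)$ turns (5) for $z=a$ into
$$w^2-3w+1+\lambda\le0.$$
Since $\ell=\xi_*(2-\xi_*^2)$, we have $w\ge3/2$. By (4),
$$w^2\le(2-\xi_*^2)^2(1+\xi_*^2)=4-3\xi_*^4+\xi_*^6\le4.$$
If $\lambda\le1$, then (5) follows from $(w-1)(w-2)\le0$. At the other endpoint, $Q(\ell)=\delta(1-\lambda)\ge0$.

If $\lambda>1$, then $\sigma(1/\sqrt3)>0$. Hence $b^{-2}<3$, and (4) gives $a\ge1/\sqrt3$. So $w\le\sqrt{27/8}$, and
$$w^2-3w+1+\lambda\le(w-\tfrac32)^2-\tfrac18<0.$$
The other endpoint requires $T_z(1/\lambda)\le\delta/(\lambda-1)$. Using $\delta=\Delta(z)$ and the identity $(\ell-z)^2-(1-z^2)(\lambda-1)=(1-\ell z)^2$, this becomes
$$(1+\ell z)(1-1/\lambda)\le z(\ell-z).$$
For $z\in[1/\sqrt3,1/\sqrt2]$, the left side is at most $7/36$, and the right side is at least $z(1-z)>1/5$.

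**Step 5: IoU.** Here $a$ and $b$ are the roots, with multiplicity, of $(1-\sqrt\delta)\xi^2-\ell\xi+\sqrt\delta$. Therefore
$$\sqrt\delta=\frac{ab}{1+ab},\qquad\ell=\frac{a+b}{1+ab},\qquad\beta_a=\frac ab,\qquad\beta_b=\frac ba.$$
By (4), $b/a\le\sqrt{1+b^2}\le1+b^2/2\le5/4$. Condition (5) for $z=a$ becomes
$$(1-a/b)\big((1+a/b)^2+a^2\big)\le1,$$
and its left side is at most $\frac15\cdot\frac92$.

The other endpoint requires $T_z(\lambda)\le1$. For $z=a$, this follows from $\beta_a\le1$. For $z=b$,
$$T_b(\lambda)\le\lambda+\tfrac12b^2(\lambda-b^2)\le\lambda+\lambda^2/8\le80/81.\qquad∎$$

## Appendix C: Proofs of Theorems 2–4

### Proof of Theorem 2

For a dual feasible $h$, Algorithm 1 keeps each $j\in A_c$ independently, with probability $x_j\ge h(p_{c,j})$. Rows (a) and (b) follow from Lemmas A.3 and A.1. Row (d) is Lemma A.4 with $k=1$.

For row (c), take $\lambda=1$ and $\eta=0$ in Appendix B. The mode is $\xi_*=(\sqrt5-1)/2$, so the maximum defining $\delta$ occurs at $k=2$ or $k=3$. Comparing the two values gives $k=3$ and $\delta=(2-\sqrt3)/3$.

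For $x<1$, condition (1) reads $p(1-\sqrt x)\le\delta(1+\sqrt x)$. Thus $h_1$ is the function in row (c), and (1) holds for all $x\in[h_1(p),1]$. Lemmas B.1 and A.2 finish the proof. ∎

### Proof of Theorem 3

**Linear guarantees.** Define
$$L_\lambda(u)=\lambda u-(2-\eta)\delta_\lambda\quad(0<\lambda\le\lambda_0),\qquad L_0=0,\qquad L_*(u)=1-\rho(1-u).$$
Run the strict lottery on the class-wise optimal masks, using $h_\lambda$ for $L_\lambda$ and $H$ for $L_*$. By Lemmas A.1–A.3 and B.1, its expected mean score is at least $L(\mathrm{OV})-4/m$ for the corresponding line $L$. Some outcome is at least as good as the expectation. Hence every one of these lines satisfies
$$\mathrm{NO}\ge L(\mathrm{OV})-4/m.\tag{6}$$

**Extremal instances.** Fix $k\ge2$ and $\nu\ge1/k$. Take $C=kg$ classes in $g$ groups of size $k$. Each group has its own $n$ pixels, with labels uniform on that group. Add $\lfloor Cn(\nu-1/k)\rfloor$ pixels with labels uniform on all $C$ classes. Let $n,g\to\infty$, so that $\mu_c/n\to\nu$.

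A mask consisting of a fraction $x$ of the class's group pixels has plug-in score $f(x)+o(1)$, uniformly in $x$, where
$$f(x)=\frac{(2-\eta)x/k}{\nu+x(1-\eta/k)}.$$
Every other pixel has probability at most $1/C$ for this class. By the mediant inequality, adding such pixels cannot raise the score above $\max\{f(x)+o(1),\,2/C\}$.

The function $f$ is increasing and concave, and the fractions held by disjoint masks in one group sum to at most one. With Lemma A.1, this gives
$$(\mathrm{OV},\mathrm{NO})\to(f(1),f(1/k)).$$
Eliminating $\nu$ gives the arc $\phi_k$, with the origin as a limit. Deterministic labels give the point $(1,1)$.

Now place copies of these instances side by side, with separate pixels and separate classes. A class gains nothing from pixels of another copy, so both OV and NO are averages over the copies, weighted by their numbers of classes. Every point in the closed convex hull of the arcs and $(1,1)$ is therefore a limit of instances with $m\to\infty$. This proves part 2. Together with (6), it shows that all our lines lie below $\Phi$.

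**The lines support $\Phi$.** Fix $\lambda\in(0,\lambda_0]$, and let $k$ attain the maximum defining $\delta_\lambda$. Then (1) is an equality at $p=x=1/k$. The Cauchy–Schwarz step in (2) is also an equality when $N(1_A)/N(x)=\ell\sqrt k$.

As $\nu$ ranges over $[1/k,\infty)$, the limiting value of this ratio covers $(1,\frac{k+1}2]$ for Dice and $(1,\frac{k^2}{2k-1}]$ for IoU. The value $\ell\sqrt k$ lies in this range. It exceeds 1 because $\delta_\lambda>0$. It does not exceed the upper end because $\frac{k+1}{2\sqrt k}$ and $\frac{k^{3/2}}{2k-1}$ increase for $k\ge2$ and equal the respective $\sqrt{\lambda_0}$ at $k=2$. Hence $L_\lambda$ meets the arc $\phi_k$ and supports $\Phi$.

For $\lambda=\lambda_0$ we have $k=2$ and $\nu=1/2$. The contact point is $(2/3,1/2)$ for Dice and $(1/2,1/3)$ for IoU; call its first coordinate $u_0$. The line $L_*$ passes through this point and through $(1,1)$, so $\Phi=L_*$ on $[u_0,1]$.

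At any $u<u_0$, the convex function $\Phi$ has a supporting line with slope in $[0,\lambda_0]$. This must be the line $L_\lambda$ of that slope. So $\Phi$ is the upper envelope of our lines, and part 1 follows from the linear guarantees.

Finally, $u-\Phi(u)$ is largest where a line of slope 1 supports $\Phi$. For Dice this line is $L_1$, and the gap is $2\delta_1$. For IoU we have $8/9<1<4/3$, so the maximum is at $u_0$ and equals $1/6$. This proves part 3. ∎

### Proof of Theorem 4

**Part 1.** The lines in Lemma A.4 extend the segments of the convex function $\Psi$. Applying the lottery and averaging over classes gives $\mathrm{NO}\ge\Psi(\mathrm{OV})$.

For sharpness, let all $n$ pixels share one label, uniform on $k$ classes. Then $M_c(A)=|A|/(nk)$, so $(\mathrm{OV},\mathrm{NO})=(1/k,1/k^2)$ and $\varepsilon\le1/n$. Placing copies side by side gives the segments between these points. The gap $u-\Psi(u)$ is largest at $u=1/2$, where it equals $1/4$.

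**Part 2.** The first bound follows from Theorem 2(c). For the second, the strict lottery with $h_\lambda$ and the second claim of Lemma A.2 give $\mathrm{NO}\ge L_\lambda(\mathrm{OV})-\lambda\varepsilon$ for every $\lambda\le9/8$. On $[0,2/3]$, the upper envelope of these lines is $\Phi$. The last of them, $L_{9/8}(u)=\frac98u-\frac14$, is the bound quoted in Section 5.

**Part 3.** Both metrics are positive semidefinite kernels, a classical fact (see Gower, 1971). Indeed, for nonempty sets,
$$\mathrm{Dice}(A,Y)=2\langle1_A,1_Y\rangle\int_0^\infty e^{-t|A|}e^{-t|Y|}\,dt,\qquad\mathrm{IoU}=\sum_{i\ge1}(\mathrm{Dice}/2)^i.$$
So $M(A,Y)=\langle\varphi(A),\varphi(Y)\rangle$ for a map $\varphi$ with $\|\varphi\|\le1$ and $\varphi(\emptyset)=0$. By Cauchy–Schwarz,
$$M_c(A)^2\le\|\mathbb E\varphi(Y_c)\|^2=M_c(Y'_c).$$
Averaging over classes shows that some complete labeling has mean score at least $\mathrm{OV}^2\ge\mathrm{OV}-1/4$. A single pixel with two equally likely classes has $\mathrm{OV}=1/2$ and $\mathrm{NO}=1/4$, so the bound is attained. ∎
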